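\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\mc}{\mathcal}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\Law}{\mathrm{Law}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Total Variation Guarantees for Stochastic Localization\\ without Posterior Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SLIPS algorithm of Grenioux et al.\ simulates Stochastic Localization with a drift estimated by short ergodic averages of a persistent MALA chain. The existing guarantee, due to Kellermann, assumes that these averages are accurate. We show that no such assumption is needed. For every positive $C^1$ target and any number of lazy MALA steps per round, $\widetilde O(d^2/\varepsilon^2)$ rounds add at most $\varepsilon$ to the initialization error in total variation, however slowly the chain mixes. With boundedly many steps of the usual size per round, $\widetilde O(d/\varepsilon^2)$ gradient evaluations suffice. The same estimate shows that SLIPS also conserves \emph{wrong} mode weights. For separated isotropic Gaussian mixtures we identify the output law from a cold start. The components are correct, but their weights are the Gaussian measures of the Voronoi cells of the means, whatever the true weights are. This yields a formula for the observed sweet spot of the initial time.
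\end{abstract}

\section{Introduction}
We study the task of sampling from a probability measure $\pi$ on $\R^d$, given its unnormalized density and the gradient of its logarithm. Local Markov chains such as the Metropolis adjusted Langevin algorithm (MALA) \cite{RT} do this efficiently for log-concave targets, but they rarely pass between separated modes. The classical remedy is tempering, which has polynomial guarantees for certain mixtures \cite{GLR}.

A more recent approach simulates a denoising diffusion whose drift, a posterior mean, is estimated by Monte Carlo \cite{RDMC,SLIPS,Duan}. One such method is \emph{Stochastic Localization via Iterative Posterior Sampling} (SLIPS) \cite{SLIPS}. Its inner MALA chain is never restarted, and each drift estimate averages only a few consecutive iterates. SLIPS recovers mode weights very well on high-dimensional benchmarks, provided that its initial time $t_0$ is tuned with the help of ground-truth samples \cite{GNG}.

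Kellermann \cite{Kel} gave the first convergence guarantee for SLIPS by adapting the Girsanov analysis of score-based generative models \cite{Chen,Benton}. He assumes that the drift estimates are accurate in $L^2$. He notes that deriving this from known results on ergodic averages gives a cost exponential in $d$, and asks for an analysis that avoids this. He also records four experimental facts. Few inner steps suffice, the denoising schedule hardly matters, the error is a v-shaped function of $t_0$, and the best $t_0$ decreases with the dimension.

\paragraph{Contributions.}
We prove a total variation (TV) bound for SLIPS with no hypothesis on the drift estimates or on the mixing of the chain after time $t_0$ (Theorem~\ref{thm:main}). It holds for every denoising schedule and needs neither a functional inequality nor a Lipschitz score. It implies that polynomial guarantees for MALA on smooth targets pass to SLIPS, initialization included. It also implies that the localization phase cannot correct the weights on the two sides of a bottleneck. For Gaussian mixtures we then determine which weights SLIPS produces (Theorems~\ref{thm:cell} and~\ref{thm:limit}). These results give an explanation of each of the four facts above.

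\paragraph{Outline.}
Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:tv} states the general guarantee and the idea of its proof. Section~\ref{sec:t0} treats mixtures and the choice of $t_0$. Section~\ref{sec:comp} compares our bounds with earlier ones, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\paragraph{Notation.}
We write $\N(m,v)$ for the Gaussian law on $\R^d$ with covariance $v\mathrm I_d$. The letter $G$, with any indices, denotes a fresh $\N(0,1)$ vector. The Euclidean norm is $\|\cdot\|$ and $L^p$ norms are $\|\cdot\|_p$. Constants $C$ are universal, except in the proof of Theorem~\ref{thm:limit}, where they are independent of $d$. The symbol $\widetilde O$ hides logarithms of the parameters.

\section{SLIPS sampling algorithm}\label{sec:alg}
\subsection{Stochastic Localization}
Fix $\sigma>0$ and an increasing denoising schedule $\alpha$. The observation process is $Y_t=\alpha(t)X+\sigma B_t$, where $X\sim\pi$ and $B$ is an independent Brownian motion \cite{Eldan,Mon,SLIPS}. The standard schedule is $\alpha(t)=t$. For times $0<t_0<\dots<t_K=T$, put
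\[
\alpha_k=\alpha(t_k),\qquad \delta_k=t_{k+1}-t_k,\qquad s_k=\sigma\sqrt{t_k}/\alpha_k .
\]
Thus $Y_{t_k}/\alpha_k\sim\pi*\N(0,s_k^2)$, and the posterior of $X$ given $Y_{t_k}=y$ is
\[
q_k(x|y)\propto\pi(x)\exp\big(-\|x-y/\alpha_k\|^2/(2s_k^2)\big).
\]
We denote by $\Pi_k^\nu$ the law of $(X,Y_{t_k})$ when $X\sim\nu$. For the standard schedule, the log-SNR adapted discretization is $t_k=t_0e^{k\Lambda/K}$ with $\Lambda=\log(T/t_0)$.

\subsection{SLIPS with its persistent chain}
A MALA step of size $\gamma$ for a density $q$ proposes $x+\gamma\nabla\log q(x)+\sqrt{2\gamma}\,G$ and applies the Metropolis--Hastings test. A \emph{lazy} step does this with probability $1/2$ and otherwise stays put.

In round $k$, SLIPS starts from $X_0^k$ and makes $M$ MALA steps $X_1^k,\dots,X_M^k$ of size $\gamma_k$ for $q_k(\cdot|\widetilde Y_k)$. It then sets
\begin{equation}\label{eq:slips}
\widetilde Y_{k+1}=\widetilde Y_k+(\alpha_{k+1}-\alpha_k)\bar X^k+\sigma\sqrt{\delta_k}\,G_k,\qquad
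\bar X^k=\frac1M\sum_{j=1}^MX_j^k,\qquad X_0^{k+1}=X_M^k .
\end{equation}
The output is $\widetilde Y_K/\alpha_K$, and we call its law $\tilde\pi$.

The pair $(X_0^0,\widetilde Y_0)$ comes from the Langevin-within-Langevin initialization. One draws $Y^{(0)}\sim\N(0,\sigma^2t_0)$. For $0\le n<N$, the same chain makes $M$ steps of size $\gamma_0$ for $q_0(\cdot|Y^{(n)})$, with average $U^{(n)}$, and
\begin{equation}\label{eq:init}
Y^{(n+1)}=\tfrac12\big(Y^{(n)}+\alpha_0U^{(n)}\big)+\sigma\sqrt{t_0}\,G^{(n)} .
\end{equation}
Then $\widetilde Y_0=Y^{(N)}$, and $X_0^0$ is the current state of the chain. For $\alpha(t)=t$ these are Algorithms~1 and~2 of \cite{Kel}. They leave the very first state $X^{(0)}$ of the chain unspecified, so we state it where it matters. The total number of updates is $n_{\rm tot}=(N+K)(M+1)$.

\section{Sampling guarantees in TV distance}\label{sec:tv}
\begin{assumption}\label{ass}
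The density $\pi$ is positive and $C^1$. The MALA steps are lazy, and their sizes are deterministic with $0<\gamma_k\le s_k^2$.
\end{assumption}
Laziness is used only to make the transition operator positive semidefinite. For $X\sim\pi$, define the possibly infinite quantities
\[
L_\pi=\frac{\|\nabla\log\pi(X)\|_4^2}{d},\qquad r_\pi=\frac{\|X-\E X\|_4}{\sqrt d},\qquad h_k=\gamma_k(L_\pi+s_k^{-2}).
\]
With $a_k=(\alpha_{k+1}-\alpha_k)/\alpha_k$, set
\[
\omega_k=a_k+\frac{a_k^2t_k}{\delta_k},\qquad
\Gamma_k=\min\Big\{d,\ \frac{d\,r_\pi}{s_k},\ M^2(1+h_kd)\Big\},\qquad
C_{\rm avg}=\log(2KM)\Big(\sum_{k<K}\omega_k^2\Gamma_k^2\Big)^{1/2}.
\]
Note that $\Gamma_k\le d$ for every target. Finally, the change of a function $\rho$ over one Langevin step is measured by
\[
\mc F_k(\rho)=\E\big(\rho(X_k')-\rho(X)\big)^2,\qquad X_k'=X+\gamma_k\nabla\log\pi(X)+\sqrt{2\gamma_k+\gamma_k^2/s_k^2}\;G .
\]

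\subsection{Main results}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, consider any schedule, any discretization and any $M\ge1$. Let $\nu=\rho\pi$ be a probability measure with $\rho$ bounded, and put $\varepsilon^\nu_{\rm init}=\TV(\Law(X_0^0,\widetilde Y_0),\Pi_0^\nu)$. Then
\[
\TV\big(\Law(X_0^K,\widetilde Y_K),\Pi_K^\nu\big)\le\varepsilon_{\rm init}^\nu+C\|\rho\|_\infty C_{\rm avg}+C\Big(M\sum_{k<K}\mc F_k(\rho)\Big)^{1/2}.
\]
In particular, the right hand side bounds $\TV(\tilde\pi,\nu*\N(0,s_K^2))$.
\end{theorem}

For $\rho=1$ the last term vanishes, and we obtain a sampling guarantee.

\begin{corollary}\label{cor:rate}
Under Assumption~\ref{ass}, take the standard schedule and the log-SNR adapted discretization with $K\ge\Lambda$. With $h=\max_kh_k$,
\[
\TV(\tilde\pi,\pi)\le\varepsilon_{\rm init}^\pi+C\,\frac{\Lambda\log(2KM)}{\sqrt K}\min\{d,M^2(1+hd)\}+\frac12\|\nabla\log\pi\|_{L^2(\pi)}\sqrt{\frac{d\sigma^2}{T}} .
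\]
\end{corollary}

For every $M$, the middle term is at most $\varepsilon$ after $K=\widetilde O(d^2/\varepsilon^2)$ rounds. Now let $M$ be bounded and $h=O(d^{-1/2})$, the usual step size for warm-started MALA \cite{Chewi}. Then the total number $KM$ of gradient evaluations after the initialization is $\widetilde O(d/\varepsilon^2)$.

\begin{remark}
The error $\varepsilon^\pi_{\rm init}$ is at most the TV error of $\widetilde Y_0$ plus the mean TV distance from $\Law(X_0^0|\widetilde Y_0)$ to $q_0(\cdot|\widetilde Y_0)$. So only the first posterior has to be sampled. If $\varepsilon^\pi_{\rm init}$ is small, then $X_0^0$ is itself an approximate sample from $\pi$. The next corollary shows that, across a bottleneck, the later rounds cannot make up for a poor initialization.
\end{remark}

\begin{corollary}\label{cor:weights}
Under Assumption~\ref{ass}, let $A_1,\dots,A_J$ be a partition of $\R^d$ with $\pi(A_i)>0$. Suppose that for each $k$ the points $X$ and $X_k'$ lie in different parts with probability at most $\phi$. Then for any probability vector $\tilde w$ and $\nu=\sum_i\tilde w_i\pi(\cdot|A_i)$,
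\[
\TV\big(\tilde\pi,\nu*\N(0,s_K^2)\big)\le\varepsilon_{\rm init}^\nu+C\max_i\frac{\tilde w_i}{\pi(A_i)}\Big(C_{\rm avg}+\sqrt{KM\phi}\Big).
\]
\end{corollary}

Conversely, when MALA mixes on $\pi$, the initialization error can be removed from the bound. The two normalizations in the next statement amount to rescaling space and time.

\begin{corollary}\label{cor:cold}
Let $\nabla\log\pi$ be $1$-Lipschitz, $\sigma=1$, and $h,\varepsilon\in(0,1]$. Let $(X_n)$ be lazy MALA for $\pi$ with step size $h$. Suppose that $\TV(\Law(X_{NM}),\pi)\le\varepsilon$, and that $R\ge\sqrt d$ bounds $\|X_n\|_2$ and $\|\nabla\log\pi(X_n)\|_2$ for all $n$. Run SLIPS as in Corollary~\ref{cor:rate}, with $\gamma_k=h/(1+t_k)$ and with $X^{(0)}\sim\Law(X_0)$ independent of $Y^{(0)}$. If $t_0\le\varepsilon^3/(n_{\rm tot}^2R^5)$ and $T\ge d^2/\varepsilon^2$, then
\[
\TV(\tilde\pi,\pi)\le C\varepsilon+C\,\frac{\Lambda\log(2KM)}{\sqrt K}\min\{d,M^2(1+hd)\}.
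\]
\end{corollary}

Here $t_0$ is so small that the initialization essentially runs MALA on $\pi$, and this affects $K$ only logarithmically. Polynomial mixing bounds for MALA, such as those under isoperimetry in \cite{CG}, therefore give polynomial bounds for the whole algorithm.

\begin{remark}
For the standard schedule, $\sum_k\omega_k^2=4\sum_k(e^{u_k}-1)^2$ with $u_k=\log(t_{k+1}/t_k)$. By strict convexity, the log-SNR adapted discretization is the unique minimizer. No constraint on $t_{K-1}$ is needed, in contrast to \cite[Lemma 4.1]{Kel}.
\end{remark}

\subsection{Proof strategy}\label{sec:strategy}
We follow the joint law of the chain and the observation, and never compare $\bar X^k$ with the posterior mean. In round $k$, replace the observation $y$ by the residual $\xi=(y-\alpha_kx)/(\sigma\sqrt{t_k})$. In the variables $(x,\xi)$, the law $\Pi_k^\nu$ equals $\nu\otimes\N(0,1)$ for all $k$. Let $\mu=\pi\otimes\N(0,1)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$.

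A lazy MALA step in round $k$ is a $\mu$-reversible operator $P$ with spectrum in $[0,1]$. Let $Z_j=(X_j,\xi_j)$, $0\le j\le M$, be the corresponding chain. By \eqref{eq:slips}, the round sends $Z_0$ to
\begin{equation}\label{eq:round}
\Big(X_M,\ \sqrt{\tfrac{t_k}{t_{k+1}}}\,(\xi_M+a_kD)+\sqrt{\tfrac{\delta_k}{t_{k+1}}}\,G_k\Big),\qquad D=\xi_M-\frac1M\sum_{j=1}^M\xi_j .
\end{equation}
If $D=0$, as happens for $M=1$, this preserves $\mu$ exactly. That is the familiar invariance behind data augmentation \cite{TW}, the proximal sampler \cite{LST} and the sequential scheme of \cite{SPB}. For $M>1$ the lag $D$ perturbs each round at order $a_k$. Adding these errors is not enough, since $\sum_ka_k$ does not tend to zero as the grid is refined.

The first lemma shows that the lag only affects functions that the chain itself changes. It is in the spirit of the $H_{-1}$ estimates of Kipnis and Varadhan \cite{KV}. From now on $Z_0\sim\mu$, and
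\[
\mc B(F,F')=\langle F,(1-P^M)F'\rangle,\qquad \mc B(F)=\mc B(F,F)=\tfrac12\E\big(F(Z_M)-F(Z_0)\big)^2 .
\]

\begin{lemma}\label{lem:lag}
We have $\|D\|_4^2\le C\Gamma_k$. If $F(x,\xi)$ is measurable with values in $[0,1]$, and $C^1$ in $\xi$ with $\nabla_\xi F$ bounded, then
\[
\big|\E[\nabla_\xi F(Z_M)\cdot D]\big|\le C\log(2KM)\,\Gamma_k\big(\sqrt{\mc B(F)}+K^{-1/2}\big).
\]
\end{lemma}

The second lemma shows that a function which is changed in a round also loses $L^2$ norm. A bounded function has only a bounded amount to lose over the entire run, and this replaces a mixing assumption. Let $\mc T_k$ be the transition operator of \eqref{eq:round}, and let
\[
Hg(x,\xi)=\E\,g\big(x,\sqrt{t_k/t_{k+1}}\,\xi+\sqrt{\delta_k/t_{k+1}}\,G\big).
\]

\begin{lemma}\label{lem:round}
For measurable $g$ with values in $[0,1]$, put
\[
\mc I^2=\|g\|_2^2-\|Hg\|_2^2+\mc B(Hg),\qquad c_k=\log(2KM)\,\omega_k\Gamma_k,\qquad \mc R=c_k(\mc I+c_k+K^{-1/2}).
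\]
Then for every bounded $\rho=\rho(x)\ge0$,
\begin{align}
\|\mc T_kg\|_2^2&\le\|g\|_2^2-\tfrac12\mc I^2+C\mc R,\label{eq:energy}\\
|\langle\rho,\mc T_kg-g\rangle|&\le C\|\rho\|_\infty\mc R+C\sqrt{\mc B(\rho)}\,(\mc I+c_k).\label{eq:defect}
\end{align}
\end{lemma}

\section{Optimal choice of the initial time}\label{sec:t0}
By Corollary~\ref{cor:weights}, the mode weights are set by the initialization. We now compute them for
\[
\pi=\sum_{i=1}^Jw_i\,\N(m_i,\tau^2).
\]
In this section the chain starts at $X^{(0)}=Y^{(0)}/\alpha_0\sim\N(0,s_0^2)$, the center of the Gaussian factor of the first posterior. Let $V_i$ be the Voronoi cell of $m_i$ and
\[
\tilde w_i=\N(0,s_0^2)(V_i).
\]
These numbers do not involve the true weights $w_i$.

\begin{theorem}\label{thm:cell}
Let $\alpha(t)/t$ be nondecreasing and $s_K\le\tau\le s_0$. Take any discretization and any $N,M\ge1$. The MALA steps may be lazy or not, and their sizes $\gamma$ may be adaptive, provided that $\gamma(\tau^{-2}+s_k^{-2})\in[h_{\min},1]$ at time $t_k$. For $\varepsilon\in(0,1)$ put
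\[
r=\Big(\frac2{h_{\min}}\log\frac{n_{\rm tot}J^2}{\varepsilon\min_iw_i}\Big)^{1/2},
\]
and assume $\|m_i-m_j\|\ge34r\tau$ for $i\ne j$. Then, with probability at least $1-\varepsilon-4J^2r\tau/s_0$, the output lies in the same Voronoi cell as $X^{(0)}$. In particular $|\tilde\pi(V_i)-\tilde w_i|\le\varepsilon+4J^2r\tau/s_0$.
\end{theorem}

All the explicit schedules of \cite{SLIPS} have $\alpha(t)/t$ nondecreasing. The schedule enters the weights only through $s_0$. Suppose that $J$ and the $w_i$ are fixed, that $s_0$ and the separations are of order $\tau\sqrt d$, and that $h_{\min}$ is of order $d^{-1/2}$. Then the conclusion holds with vanishing error for any budget $n_{\rm tot}=\exp(o(\sqrt d))$. With Theorem~\ref{thm:main} we obtain the entire output law.

\begin{theorem}\label{thm:limit}
Fix $J,w,\tau,\sigma$ and let $d\to\infty$, with $\|m_i\|=O(\sqrt d)$ and $\|m_i-m_j\|=\Omega(\sqrt d)$ for $i\ne j$. Use the standard schedule, the log-SNR adapted discretization, and lazy MALA with $\gamma_k(\tau^{-2}+s_k^{-2})=1/(10\sqrt d)$. Let $T,N,M,K$ be polynomially bounded in $d$, with
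\[
t_0=\Theta(1/d),\qquad T\ge d,\qquad N\ge d,\qquad K\ge\min\{d^2,M^4d\}\log^8d .
\]
Then $\TV\big(\tilde\pi,\sum_i\tilde w_i\,\N(m_i,\tau^2)\big)\to0$.
\end{theorem}

For bounded $M$ this requires only $\widetilde O(d)$ gradient evaluations in total. In this regime SLIPS is accurate if and only if $\tilde w\to w$. For example, with two means $\pm m$ it returns the weights $(1/2,1/2)$ for every $w$, although tempering samples such mixtures in polynomial time \cite{GLR}.

Consider now the two-mode benchmark of \cite{SLIPS}, with means $-\frac23\mathbf 1$ and $\frac43\mathbf 1$ and weights $\frac23$ and $\frac13$. The bisector is at distance $\sqrt d/3$ from the origin. Writing $\Phi$ for the normal distribution function, Theorem~\ref{thm:limit} gives
\[
\TV(\tilde\pi,\pi)=\Big|\Phi\Big(\frac{\sqrt d}{3s_0}\Big)-\frac23\Big|+o(1).
\]
This is a v-shaped function of $t_0$. Its zero is at
\begin{equation}\label{eq:sweet}
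\frac{\alpha(t_0)^2}{t_0}=\frac{9\,\Phi^{-1}(2/3)^2\sigma^2}{d}\approx\frac{1.67\,\sigma^2}{d}.
\end{equation}
So at the sweet spot, it is the choice of $t_0$ that supplies the correct weight.

Table~\ref{tab:t0} compares \eqref{eq:sweet} with values of $t_0$ found by grid search in \cite[Table 4]{SLIPS}. We treat $\sigma$ as a single free constant and take $\sigma^2=1.8$, which is close to $\max_i\|m_i\|^2/d$. The comparison is an illustration only, since these dimensions are too small for the constants in our theorems.

\begin{table}[ht]
\centering
\caption{Tuned $t_0$ from \cite{SLIPS} / solution of \eqref{eq:sweet}.}\label{tab:t0}
\begin{tabular}{llcccc}
\toprule
Schedule & $\alpha(t)^2/t$ & $d=8$ & $d=16$ & $d=32$ & $d=64$\\
\midrule
Standard & $t$ & 0.40 / 0.38 & 0.20 / 0.19 & 0.10 / 0.09 & 0.05 / 0.05\\
Geom(1,1) & $t/(1-t)$ & 0.25 / 0.27 & 0.15 / 0.16 & 0.10 / 0.09 & 0.05 / 0.04\\
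Geom(2,1) & $t^2/(1-t)$ & 0.45 / 0.45 & 0.35 / 0.35 & 0.25 / 0.26 & 0.20 / 0.19\\
\bottomrule
\end{tabular}
\end{table}

\section{Comparison with earlier guarantees}\label{sec:comp}
Earlier analyses of nested samplers control the error of the drift estimate. For Reverse Diffusion Monte Carlo, Huang et al.\ \cite{RDMC} do this with independent inner chains, under Lipschitz scores and log-Sobolev inequalities for the posteriors. Kellermann \cite{Kel} allows a single chain and no Lipschitz bound, and takes the accuracy of the estimates as a hypothesis. He obtains $\widetilde O(d/\varepsilon^2)$ rounds, with no bound on the cost of a round.

That route cannot reach bounded $M$. Take $\pi=\N(0,1)$ and $\sigma=1$, and suppose that the inner samples are even exact and independent. The time-integrated squared drift error is then $\frac dM\sum_k\delta_k/(1+t_k)$. The Girsanov bound needs this to be $O(\varepsilon^2)$, so it needs $M$ of order at least $d/\varepsilon^2$. Corollary~\ref{cor:rate} removes this factor, and it also covers chains that do not mix at all during the run. To our knowledge, it is the first guarantee of this kind for a drift given by ergodic averages.

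It is well known that the score of a mixture is insensitive to the weights of separated components \cite{WK}. A related failure of mode selection is shown for plug-in guidance in \cite{DB}. Diffusion samplers are expected to avoid the problem because the exact diffusion path preserves the weights, and \cite{GNG} proposes this as the reason for the success of SLIPS. Theorem~\ref{thm:cell} shows that, for separated isotropic mixtures, SLIPS with a persistent chain does not benefit from this property.

\section{Conclusion}\label{sec:concl}
The localization phase of SLIPS approximately preserves the joint law of the chain and the observation, whether or not the chain mixes. This gives polynomial guarantees with a bounded number of inner steps. It also means that the weights of separated modes are decided by the initialization. We do not know whether the factor $d^2$ is necessary for large $M$. Theorem~\ref{thm:main} does not cover adaptive step sizes or averages over several chains, and Section~\ref{sec:t0} does not cover components with unequal covariances such as those in \cite{GNG}.

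\appendix
\section*{Organization of the Appendix}
Appendix~\ref{app:main} proves Theorem~\ref{thm:main}, its first two corollaries, and the lemmas of Section~\ref{sec:strategy}. Appendix~\ref{app:cold} proves Corollary~\ref{cor:cold}. Appendix~\ref{app:mix} proves the results on mixtures.

\section{Proofs of the main results}\label{app:main}
\subsection{Proofs of Theorem~\ref{thm:main} and Corollaries~\ref{cor:rate} and~\ref{cor:weights}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Markov kernels contract TV, so we may assume $\varepsilon_{\rm init}^\nu=0$. Since $\|\rho\|_\infty\ge1$, we may also assume $\sum_kc_k^2=C_{\rm avg}^2\le1$.

Let $g_K(x,\xi)$ be measurable with values in $[0,1]$, and define $g_k=\mc T_kg_{k+1}$. All $g_k$ take values in $[0,1]$. The expectation of $g_K$ at the end of the run is $\langle\rho,g_0\rangle$, and its expectation under $\Pi_K^\nu$ is $\langle\rho,g_K\rangle$.

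Apply Lemma~\ref{lem:round} in round $k$ to $g_{k+1}$, and write $\mc I_k,\mc R_k,\mc B_k$ for the resulting quantities. With $\Sigma^2=\sum_k\mc I_k^2$, Cauchy--Schwarz gives $\sum_k\mc R_k\le C_{\rm avg}(\Sigma+2)$. Summing \eqref{eq:energy} yields $\Sigma^2/2\le1+C(\Sigma+2)$, and hence $\Sigma\le C$. Summing \eqref{eq:defect} now yields
\[
|\langle\rho,g_0-g_K\rangle|\le C\|\rho\|_\infty C_{\rm avg}+C\Big(\sum_k\mc B_k(\rho)\Big)^{1/2}.
\]
Since $1-\lambda^M\le M(1-\lambda)$ on $[0,1]$, we have $\mc B_k(\rho)\le\frac M2\E(\rho(X_1)-\rho(X_0))^2$. The MALA proposal in round $k$ is
\begin{equation}\label{eq:prop}
x'=x+\gamma_k\big(\nabla\log\pi(x)+\xi/s_k\big)+\sqrt{2\gamma_k}\,G .
\end{equation}
Under $\mu$ the pair $(x,x')$ has the law of $(X,X_k')$. The chain either moves to $x'$ or stays at $x$, so $\mc B_k(\rho)\le M\mc F_k(\rho)$. Taking the supremum over $g_K$ finishes the proof.
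\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:rate} and~\ref{cor:weights}]
For the first, take $\rho=1$ and note that $\omega_k=2(e^{\Lambda/K}-1)\le4\Lambda/K$. Then use the bound $\TV(\pi,\pi*\N(0,s^2))\le\frac12s\sqrt d\,\|\nabla\log\pi\|_{L^2(\pi)}$ of \cite[Lemma 3.6]{Kel}. For the second, take $\rho=\sum_i\tilde w_i\mathbf 1_{A_i}/\pi(A_i)$, for which $\mc F_k(\rho)\le\|\rho\|_\infty^2\phi$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lag}}
Write $s=s_k$, $\gamma=\gamma_k$ and $\bar\gamma=\gamma/s^2\le1$. Superscripts denote coordinates, and $\partial_i=\partial/\partial\xi^i$. Let $\mc D(f,\psi)=\langle f,(1-P)\psi\rangle$ and $\mc D(f)=\mc D(f,f)$. By reversibility,
\begin{equation}\label{eq:In}
\E[\nabla_\xi F(Z_M)\cdot D]=\frac1M\sum_{n<M}E_n,\qquad E_n=\sum_{i=1}^d\langle\partial_iF,(1-P^n)\xi^i\rangle .
\end{equation}
It therefore suffices to bound $E_n$ for each $n<M$.

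\paragraph{Step 1: the jump measure.}
A MALA step leaves $\eta=\xi+x/s$ unchanged. Let $p(x,x',\eta)$ be the density of $(x,x',\eta)$ when $(x,\xi)\sim\mu$ and $x'$ is given by \eqref{eq:prop}. Accepted moves have density
\[
Q(x,x',\eta)=\tfrac12\min\{p(x,x',\eta),\,p(x',x,\eta)\}.
\]
With $\xi'=\eta-x'/s$ and $[f]=f(x',\xi')-f(x,\xi)$, we have $\mc D(f,\psi)=\frac12\int[f][\psi]\,Q$. The laws of $(x,\xi)$ and of $(x',\xi')$ under $Q$ are dominated by $\mu$.

The function $Q$ is positive and locally Lipschitz in $\eta$, so $S=-\nabla_\eta\log Q$ exists almost everywhere. Differentiating the two Gaussian factors of $p$ gives
\[
-\nabla_\eta\log p=S_\circ:=\xi-\sqrt{\bar\gamma/2}\,G ,
\]
which has law $\N(0,1+\bar\gamma/2)$ under $p$. Almost everywhere, $S$ is given by this formula for whichever of the two densities attains the minimum. Hence, for every $\Psi\ge0$ that is even in its first argument,
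\begin{equation}\label{eq:dom}
\int\Psi([\xi],S)\,Q\le\int\Psi([\xi],S_\circ)\,p .
\end{equation}

\paragraph{Step 2: a commutator identity.}
Let $\mc W$ be the space of functions that lie in $L^u(\mu)$ for all $u<\infty$, together with their weak $\xi$-gradients. It contains $F$ and each $\xi^i$. Put $\mc S_i(f,\psi)=\frac12\int[f][\psi]S^i\,Q$. For $f,\psi\in\mc W$, both $[f][\psi]Q$ and its $\eta^i$-derivative are integrable, so the derivative has integral zero. This means
\[
\mc D(\partial_if,\psi)+\mc D(f,\partial_i\psi)=\mc S_i(f,\psi).
\]
The adjoint of $\partial_i$ in $L^2(\mu)$ is $\xi^i-\partial_i$. For $\psi\in C_c^\infty$ we obtain
\[
\langle(1-P)f,(\xi^i-\partial_i)\psi\rangle=\langle\xi^i(1-P)f,\psi\rangle+\mc D(\partial_if,\psi)-\mc S_i(f,\psi).
\]
By H\"older's inequality and \eqref{eq:dom}, the right hand side is a bounded functional of $\psi\in L^u(\mu)$ for every $u>1$. Therefore $Pf\in\mc W$, and for all $\psi\in L^2(\mu)$,
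\begin{equation}\label{eq:comm}
\langle(\partial_iP-P\partial_i)f,\psi\rangle=\mc S_i(f,\psi)-\langle\xi^i(1-P)f,\psi\rangle .
\end{equation}
Since $\partial_i\xi^i=1=P^n1$, integration by parts gives
\[
\langle\partial_iF,(1-P^n)\xi^i\rangle=\langle F,\xi^i(1-P^n)\xi^i\rangle+\langle F,(\partial_iP^n-P^n\partial_i)\xi^i\rangle .
\]
Insert $1-P^n=\sum_{j<n}(1-P)P^j$ and $\partial_iP^n-P^n\partial_i=\sum_{l+j=n-1}P^l(\partial_iP-P\partial_i)P^j$. By \eqref{eq:comm},
\begin{equation}\label{eq:key}
E_n=\sum_{i=1}^d\ \sum_{l+j=n-1}\Big(\mc S_i(P^lF,P^j\xi^i)+\big\langle(1-P^l)F,\ \xi^i(1-P)P^j\xi^i\big\rangle\Big).
\end{equation}

\paragraph{Step 3: spectral bounds and truncation.}
The spectrum of $P$ lies in $[0,1]$. Hence, for $f\in L^2(\mu)$ and $l\le M$,
\begin{gather}
\sum_{j<M}\mc D(P^jf)\le\mc B(f)\le\|f\|_2^2,\qquad\|(1-P^l)f\|_2^2\le\mc B(f),\label{eq:spec1}\\
\sum_{j<M}\|(1-P)P^jf\|_2\le\sqrt{1+\log M}\,\|f\|_2 .\label{eq:spec2}
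\end{gather}
For \eqref{eq:spec2}, use Cauchy--Schwarz with weights $j+1$ and the bound $\sum_{j\ge0}(j+1)(1-\lambda)^2\lambda^{2j}\le1$ on $[0,1]$.

Choose $A=C\sqrt{\log(2KM)}\ge1$ such that $\E[\zeta^2\mathbf 1_{|\zeta|>A}]\le1/(KM)$ for every centered real Gaussian $\zeta$ of variance at most $2$. Put
\[
b=\sqrt{\mc B(F)}+K^{-1/2},\qquad b_l=\sqrt{\mc D(P^lF)}+(KM)^{-1/2}.
\]
By \eqref{eq:spec1} and Minkowski's inequality, $\sum_{l<M}b_l^2\le b^2$. Both $[P^lF]$ and $(1-P^l)F$ are at most $1$ in absolute value. Split the integrals according to whether $|S^i|$, respectively $|\xi^i|$, exceeds $A$. Cauchy--Schwarz and \eqref{eq:dom} then give, for all $\psi\in L^2(\mu)$,
\begin{equation}\label{eq:trunc}
|\mc S_i(P^lF,\psi)|\le Ab_l\sqrt{\mc D(\psi)},\qquad|\langle(1-P^l)F,\xi^i\psi\rangle|\le Ab\,\|\psi\|_2 .
\end{equation}

\paragraph{Step 4: the first two entries of $\Gamma_k$.}
Let $\varphi$ be either $\xi$ or, if $r_\pi<\infty$, the vector $-(x-\E X)/s$. It differs from $\xi$ by a function of $\eta$, and $P$ fixes such functions. So $\mc D(P^j\xi^i)=\mc D(P^j\varphi^i)$ and $(1-P)P^j\xi^i=(1-P)P^j\varphi^i$. Combining \eqref{eq:key}--\eqref{eq:trunc} with Cauchy--Schwarz in $l$ gives
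\[
|E_n|\le Ab\big(1+\sqrt{1+\log M}\big)\sum_i\|\varphi^i\|_2 .
\]
For the better choice of $\varphi$, this is at most $Cb\log(2KM)\min\{d,dr_\pi/s\}$. Likewise $\|D\|_4\le2\|\varphi\|_4$, so $\|D\|_4^2\le C\min\{d,dr_\pi^2/s^2\}\le C\min\{d,dr_\pi/s\}$.

\paragraph{Step 5: the third entry.}
We may assume $h=h_k\le1$, since otherwise this entry exceeds $d$. Note that $\bar\gamma\le h$ and $\gamma\sqrt{L_\pi}/s\le h/2$. Under $p$,
\[
-[\xi]=\beta+\sqrt{2\bar\gamma}\,G,\qquad\beta=\frac\gamma s\nabla\log\pi(x)+\bar\gamma\xi,\qquad\|\beta\|_4\le2h\sqrt d .
\]
Each step thus moves $\xi$ by at most $C\sqrt{hd}$ in $L^4$, and $\|D\|_4^2\le CM^2hd$.

For any function $\chi$ with values in $[0,1]$, Bessel's inequality gives $\|\E[\chi(G)G]\|\le1$. Taking for $\chi$ the probability of moving, we find $\|(1-P)\xi\|_2\le2h\sqrt d+\sqrt{2h}$. Hence
\begin{equation}\label{eq:drift}
\sum_i\|(1-P)\xi^i\|_2\le C(1+hd).
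\end{equation}
Moreover, $-[\xi]\cdot S_\circ=\beta\cdot S_\circ+\sqrt{2\bar\gamma}\,G\cdot\xi-\bar\gamma\|G\|^2$ has $L^2(p)$ norm at most $C(1+hd)$. By \eqref{eq:dom},
\begin{equation}\label{eq:trace}
\Big|\sum_i\mc S_i(P^lF,\xi^i)\Big|=\frac12\Big|\int[P^lF]\,([\xi]\cdot S)\,Q\Big|\le Cb_l(1+hd).
\end{equation}
In the first term of \eqref{eq:key}, write $P^j\xi^i=\xi^i-(1-P^j)\xi^i$. The contribution of $\xi^i$ is bounded by \eqref{eq:trace}. All remaining terms are bounded by \eqref{eq:trunc} and \eqref{eq:drift}, because
\[
\sqrt{\mc D((1-P^j)\xi^i)}\le M\|(1-P)\xi^i\|_2,\qquad\|(1-P)P^j\xi^i\|_2\le\|(1-P)\xi^i\|_2 .
\]
There are fewer than $M$ pairs $(l,j)$, so $|E_n|\le CAbM^2(1+hd)$. Together with Step~4 and \eqref{eq:In}, this proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:round}}
Put $F=Hg$. It is smooth in $\xi$ with bounded $\xi$-gradient. Let $v=H(g^2)-F^2\in[0,1/4]$. Since $H$ preserves $\mu$, we have $\int v\,d\mu=\|g\|_2^2-\|F\|_2^2\le\mc I^2$. Define
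\[
R_1=F(X_M,\xi_M+a_kD)-F(Z_M),\qquad R_2=R_1-a_k\nabla_\xi F(Z_M)\cdot D .
\]
By \eqref{eq:round}, $\mc T_kg(Z_0)=\E[F(Z_M)+R_1\,|\,Z_0]$.

Shifting $\xi$ by $a_kD$ amounts to shifting the vector $G$ in the definition of $H$ by $m=a_k\sqrt{t_k/\delta_k}\,D$. Thus $R_1$ and $R_2$ are the integrals over $G$ of $g$ times the centered factors
\[
e^{m\cdot G-\|m\|^2/2}-1\qquad\text{and}\qquad e^{m\cdot G-\|m\|^2/2}-1-m\cdot G .
\]
These have variances $e^{\|m\|^2}-1$ and $e^{\|m\|^2}-1-\|m\|^2$. If $\|m\|\le1$, Cauchy--Schwarz shows that $R_1^2$ and $|R_2|$ are both at most $\sqrt{v(Z_M)}\,\|m\|^2$. If $\|m\|>1$, both are at most $1+\|m\|\le2\|m\|^4$. Lemma~\ref{lem:lag} gives $\|m\|_4^2\le Cc_k$, and so
\begin{equation}\label{eq:rem}
\E R_1^2+\E|R_2|\le Cc_k(\mc I+c_k).
\end{equation}

To prove \eqref{eq:energy}, write
\[
\|\mc T_kg\|_2^2=\E(F(Z_M)+R_1)^2-\E\operatorname{Var}(F(Z_M)+R_1\,|\,Z_0).
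\]
The first term equals
\[
\|F\|_2^2+a_k\E[\nabla_\xi(F^2)(Z_M)\cdot D]+2\E[F(Z_M)R_2]+\E R_1^2 .
\]
Since $\mc B(F^2)\le4\mc B(F)$, Lemma~\ref{lem:lag} and \eqref{eq:rem} bound it by $\|F\|_2^2+C\mc R$. The expected conditional variance is at least
\[
\tfrac12\E\operatorname{Var}(F(Z_M)|Z_0)-\E R_1^2=\tfrac12\langle F,(1-P^{2M})F\rangle-\E R_1^2\ge\tfrac12\mc B(F)-C\mc R .
\]
These two estimates give \eqref{eq:energy}.

To prove \eqref{eq:defect}, note that $\langle\rho,g\rangle=\langle\rho,F\rangle$, because $\rho$ does not depend on $\xi$. Therefore
\[
\langle\rho,\mc T_kg-g\rangle=-\mc B(\rho,F)+\E[(\rho(X_0)-\rho(X_M))R_1]+a_k\E[\nabla_\xi(\rho F)(Z_M)\cdot D]+\E[\rho(X_M)R_2].
\]
By Cauchy--Schwarz and \eqref{eq:rem}, the first two terms are at most $C\sqrt{\mc B(\rho)}(\mc I+c_k)$ in absolute value, and the last is at most $C\|\rho\|_\infty\mc R$. For the third, apply Lemma~\ref{lem:lag} to $\rho F/\|\rho\|_\infty$ and use $\sqrt{\mc B(\rho F)}\le\|\rho\|_\infty\sqrt{\mc B(F)}+\sqrt{\mc B(\rho)}$.\qed

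\section{Including the initialization}\label{app:cold}
We use two standard facts. First, $\TV(\N(m,v),\N(m',v'))\le C(\|m-m'\|/\sqrt v+\sqrt d\,|v'/v-1|)$. Second, consider two Markov chains with the same initial law. The TV distance between their path laws is at most the sum of the one-step TV distances of their kernels, averaged along either chain.

For a density proportional to $e^{-U}$, the logarithm of the Metropolis--Hastings ratio of MALA with step size $\gamma$ is
\begin{equation}\label{eq:mh}
\Big(U(x)-U(x')+\tfrac12(x'-x)\cdot(\nabla U(x)+\nabla U(x'))\Big)+\tfrac\gamma4\big(\|\nabla U(x)\|^2-\|\nabla U(x')\|^2\big).
\end{equation}
The first bracket vanishes when $U$ is quadratic.

\begin{lemma}\label{lem:freeze}
Let $\nabla U$ be $1$-Lipschitz, $h\in(0,1]$, $t\in[0,1]$ and $y\in\R^d$. Let $P$ be lazy MALA for $e^{-U}$ with step size $h$. Let $P'$ be lazy MALA for $e^{-U(x)+y\cdot x-t\|x\|^2/2}$ with step size $h/(1+t)$. With $R_x=\|\nabla U(x)\|+\sqrt d$,
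\[
\TV(P(x,\cdot),P'(x,\cdot))\le C(1+hR_x)\big(\sqrt h\,\|y-tx\|+tR_x\big).
\]
\end{lemma}
\begin{proof}
Put $z=y-tx$. The two proposal laws are at distance at most $C(\sqrt h\|z\|+tR_x)$. Fix a proposal $x'$ and let $u=x'-x$, $b=-\nabla U(x)$ and $w=\nabla U(x')-\nabla U(x)$, so that $\|w\|\le\|u\|$.

The first bracket in \eqref{eq:mh} is the same for both kernels. The second term is $\frac h4(2b\cdot w-\|w\|^2)$ for $P$. For $P'$ one replaces $(h,b,w)$ by $(h/(1+t),b+z,w+tu)$. The acceptance probabilities therefore differ by at most $Ch\|u\|(\|z\|+t\|b\|+t\|u\|)$. Averaging over the proposal of $P$, for which $\E\|u\|^2\le2hR_x^2$, gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cold}]
Let $k_*$ be the first index with $t_{k_*}\ge t_0\sqrt d/\varepsilon$, and put $t_*=t_{k_*}$. Since $K\ge\Lambda$, we have $t_*\le e\varepsilon^2/(n_{\rm tot}^2R^4)\le1$.

Up to the start of round $k_*$, compare SLIPS with a reference run. In that run every MALA step targets $\pi$ with step size $h$, and the averages $U^{(n)}$ and $\bar X^k$ are deleted from \eqref{eq:init} and \eqref{eq:slips}. Its chain is $(X_n)$. Its observations are independent of the chain and are centered Gaussians of variance at most $2t_*$. By Lemma~\ref{lem:freeze}, each MALA step contributes at most $CR^2\sqrt{t_*}$ to the distance between the runs. Each update of the observation contributes at most $CR\sqrt{t_*}$. The total is at most $C\varepsilon$.

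At the start of round $k_*$, the reference state $X$ is within $\varepsilon$ of $\pi$. The observation has law $\N(0,t_*+ct_0)$ for some $c\in[0,1/3]$. Changing its variance to $t_*$ and adding $t_*X$ costs at most $C(\sqrt d\,t_0/t_*+R\sqrt{t_*})\le C\varepsilon$. Hence the SLIPS pair is within $C\varepsilon$ of $\Pi_{k_*}^\pi$.

Integration by parts gives $\E_\pi\|\nabla\log\pi\|^2\le d$ and $\E_\pi\|\nabla\log\pi\|^4\le d(d+2)$, so $h_k\le2h$. Now apply Theorem~\ref{thm:main} to the remaining rounds, as in the proof of Corollary~\ref{cor:rate}.
\end{proof}

\section{Results on Gaussian mixtures}\label{app:mix}
Rescale space so that $\tau=1$. Put $\theta_k=s_k^{-2}$ and $\beta_k=1+\theta_k$, and let $v=y/\alpha_k$ be the normalized observation at time $t_k$. The recursions \eqref{eq:slips} and \eqref{eq:init} commute with translating $x$, $v$ and the target together. When studying a cell $V_i$ we therefore move the origin to $m_i$.

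\subsection{Proof of Theorem~\ref{thm:cell}}
Let $\lambda\ge1$ and $r=\lambda/\sqrt{h_{\min}}$. For a unit vector $\mathbf e$, write $\hat x=x\cdot\mathbf e$. Call the noise \emph{good for $\mathbf e$} if $\hat G\le\lambda$ for every Gaussian vector used in a proposal or in \eqref{eq:init}, and $\sum_{l<k}\sqrt{\delta_l}\,\hat G_l\le\lambda\sqrt{t_k}$ for all $k\le K$. This fails with probability at most $n_{\rm tot}e^{-\lambda^2/2}$.

\begin{lemma}\label{lem:barrier}
Let the schedule and step sizes be as in Theorem~\ref{thm:cell}. Suppose that the noise is good for $\mathbf e$, and that $\hat X^{(0)}\le b_0$ with $b_0\ge7r$. As long as all visited states satisfy $\|\nabla\log\pi(x)+x\|\le1$, all states and proposals satisfy $\hat x\le b_0+6r$. Moreover, the normalized observations at time $t_k$ satisfy $\hat v\le b_0+6r+3rs_k$.
\end{lemma}
\begin{proof}
Consider a step at time $t_k$ from such a state $x$, and put $h=\gamma\beta_k\in[h_{\min},1]$. The proposal satisfies
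\[
\hat x'\le(1-h)\hat x+\frac h{\beta_k}\Big(\theta_k\hat v+1+\sqrt{2\beta_k/h}\,\hat G\Big)\le(1-h)\hat x+\frac h{\beta_k}\big(\theta_k\hat v+3r\sqrt{\beta_k}\big).
\]
So a bound $\hat x\le b$ is preserved, whatever the acceptance decision, provided that
\begin{equation}\label{eq:barrier}
\theta_k\hat v+3r\sqrt{\beta_k}\le\beta_kb .
\end{equation}

During the initialization we claim that $\hat x\le b_0$ and $\hat v\le b_0+2rs_0$. This is true at the start, where $v=X^{(0)}$. It is preserved by \eqref{eq:init}, which reads $v\mapsto\frac12(v+U^{(n)})+s_0G^{(n)}$. It is preserved by the MALA steps because $\theta_0\le1$ and $2r+3\sqrt2\,r\le b_0$ give \eqref{eq:barrier}.

Next, let $b(u)=b_0+6r-6r/\sqrt{1+u}$, which increases from $b(0)=b_0$. We show by induction that $\hat x\le b(\theta_k)$ throughout round $k$. By \eqref{eq:slips},
\[
v_k=\frac{\alpha_0}{\alpha_k}v_0+\sum_{l<k}\frac{\alpha_{l+1}-\alpha_l}{\alpha_k}\bar X^l+\frac\sigma{\alpha_k}\sum_{l<k}\sqrt{\delta_l}\,G_l .
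\]
Since $\alpha(t)/t$ is nondecreasing, $\theta_l\le\theta_k\alpha_l/\alpha_k$ for $l\le k$. Also $\alpha_0s_0/\alpha_k\le s_k$. The induction hypothesis and a comparison of the sum with an integral give
\[
\hat v_k\le\int_0^1b(\theta_ku)\,du+3rs_k=b_0+6r-\frac{12r(\sqrt{\beta_k}-1)}{\theta_k}+3rs_k .
\]
Consequently
\[
\theta_k\hat v_k+3r\sqrt{\beta_k}\le\theta_k(b_0+6r)+12r-6r\sqrt{\beta_k}\le\beta_kb(\theta_k).
\]
This is \eqref{eq:barrier} for round $k$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cell}]
Take $\lambda=r\sqrt{h_{\min}}$, $\Delta_{ij}=\|m_j-m_i\|$ and $\mathbf e_{ij}=(m_j-m_i)/\Delta_{ij}$. With probability at least $1-\varepsilon$, the noise is good for all $\mathbf e_{ij}$. The probability that $X^{(0)}$ is within $10r$ of one of the bisecting hyperplanes is at most $\binom J2\,20r/(\sqrt{2\pi}s_0)\le4J^2r/s_0$.

Exclude both failures, and let $X^{(0)}\in V_i$. Apply Lemma~\ref{lem:barrier} simultaneously to all $\mathbf e_{ij}$, $j\ne i$, with $b_0=\Delta_{ij}/2-10r\ge7r$. Any point with $x\cdot\mathbf e_{ij}\le\Delta_{ij}/2-4r$ for all $j\ne i$ satisfies
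\begin{equation}\label{eq:inside}
\|\nabla\log\pi(x)+x\|\le\sum_{j\ne i}\frac{w_j}{w_i}\Delta_{ij}e^{-4r\Delta_{ij}}\le1 .
\end{equation}
By induction over the steps, the proviso of the lemma therefore never fails. As $s_K\le1$, the output satisfies $v_K\cdot\mathbf e_{ij}\le\Delta_{ij}/2-r$ for all $j\ne i$, so it lies in $V_i$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}
We first record an elementary cold-start bound for MALA on the standard Gaussian. The use of Wasserstein contraction for such chains follows \cite{Eberle}. Throughout, $h=1/(10\sqrt d)$ and $n_*=\lceil\sqrt d\log^2d\rceil$.

\begin{lemma}\label{lem:gauss}
Let $P$ be lazy MALA for $\N(0,1)$ with step size $h$. Then
\begin{equation}\label{eq:lyap}
\int\|z\|^2P(x,dz)\le(1-h/2)\|x\|^2+hd ,
\end{equation}
and $\sup_{\|x\|\le d}\TV(P^{n_*}(x,\cdot),\N(0,1))\to0$ as $d\to\infty$.
\end{lemma}
\begin{proof}
The proposal is $x'=(1-h)x+\sqrt{2h}\,G$. With $u=\|x\|$ and $u'=\|x'\|$, it is accepted with probability $A=\min\{1,e^{-h(u'^2-u^2)/4}\}$, by \eqref{eq:mh}. Only increases of the norm are rejected, which gives \eqref{eq:lyap}. Let $\zeta$ be the component of $G$ along $x$. Then
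\[
u'^2-u^2\le-hu^2+2\sqrt{2h}\,u|\zeta|+2h\|G\|^2\le2\zeta^2+2h\|G\|^2,
\]
so $\E A\ge0.9$.

\emph{Radial contraction.} For a $1$-Lipschitz function $\psi$ of the radius, $P\psi(u)=\psi(u)+\frac12\E[A(\psi(u')-\psi(u))]$. We have $|\partial_uu'|\le1-h$, and $\partial_uA=0$ on $\{u'<u\}$. On $\{u'\ge u\}$,
\[
hu\le\sqrt{2h}\|G\|,\quad u'-u\le\min\Big\{\sqrt{2h}\|G\|,\ \sqrt{2h}|\zeta|+\frac{h\|G\|^2}u\Big\},\quad|\partial_uA|\le\frac h4\big(4hu+2\sqrt{2h}|\zeta|\big).
\]
Hence $\E[|\partial_uA|\,|u'-u|]\le h\,\E[3h\|G\||\zeta|+h^2\|G\|^2]\le0.31h$. The Lipschitz constant of $P\psi$ is thus at most $1-\frac h2(0.9-0.31)\le1-h/4$.

\emph{Contraction on spheres.} Suppose that $|f(z)-f(z')|\le\|z-z'\|$ whenever $\|z\|=\|z'\|$. Let $O$ be the reflection in $\mathbf e^\perp$, where $\hat x=x\cdot\mathbf e>0$. The function $f-f\circ O$ is odd under $O$ and bounded by $2|\hat z|$. On $\{\hat z>0\}$, the measure $P(x,\cdot)$ dominates its reflection. Therefore
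\[
|Pf(x)-Pf(Ox)|\le2\int\hat z\,P(x,dz)=2\hat x\big(1-\tfrac h2\E A\big)+\sqrt{2h}\,\E[A\hat G].
\]
Given the other components of $G$, the factor $A$ is nonincreasing in $|(1-h)\hat x+\sqrt{2h}\hat G|$. So $\E[A\hat G]\le0$, and $|Pf(x)-Pf(Ox)|\le(1-h/4)\|x-Ox\|$.

\emph{Conclusion.} Averaging over spheres commutes with $P$. The two contractions therefore give
\[
W_1(P^n(x,\cdot),\N(0,1))\le(3\|x\|+\sqrt d)(1-h/4)^n .
\]
After $\lfloor n_*/2\rfloor$ steps, the chain can thus be coupled with a stationary copy so that, with probability $1-o(1)$, they are within $d^{-10}$ of each other and have norm at most $d$. From then on, couple the proposals maximally and share the coin and the uniform variable. In each step the copies move to the same point with probability at least $0.4$. Otherwise both stay put, except with probability $O(d^{-8})$. They therefore meet before time $n_*$ with probability $1-o(1)$.
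\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
After also rescaling time we have $\sigma=1$ and $t_k=\theta_k$, with $\theta_0=\Theta(1/d)$ and $\theta_K=\Omega(d)$.

\emph{Step 1: reduction to one Gaussian.} Take $\lambda=C\sqrt{\log d}$ with $C$ large, so that $r=o(\sqrt d)$. With probability $1-o(1)$, the point $X^{(0)}$ has norm $O(d)$ and is at distance at least $10r$ from all bisectors. Condition on such a point in $V_i$, and consider the run from the same start with target $\N(m_i,1)$.

Apply Lemma~\ref{lem:barrier} to this run in the directions $\mathbf e_{ij}$ as before, and in the $2d$ signed coordinate directions with $b_0=Cd$. With probability $1-o(1)$, all states and proposals lie in the region where \eqref{eq:inside} holds, and all states, proposals and observations are polynomially bounded. In that region, the logarithm of the ratio of $\pi$ to $w_i\N(m_i,1)$ and its gradient are $e^{-\Omega(\sqrt d)}$. By \eqref{eq:mh}, the run can be coupled with the run for $\pi$ with failure probability $e^{-\Omega(\sqrt d)}$ per step.

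Since $X^{(0)}\in V_i$ has probability $\tilde w_i$, it remains to treat the target $\N(0,1)$. We must show that the output is within $o(1)$ of $\N(0,1)$, uniformly over deterministic starts with $\|X^{(0)}\|\le Cd$ and $Y^{(0)}=\theta_0X^{(0)}$.

\emph{Step 2: the initialization.} The $n$-th posterior is $\N(Y^{(n)}/\beta_0,1/\beta_0)$. Let $X$ be the state before the $n$-th block of $M$ steps, and put
\[
\chi_n=\big(\|X-Y^{(n)}/\beta_0\|_2-\sqrt{2d}\big)_+,\qquad \ell_n=\|Y^{(n)}\|_2 .
\]
By \eqref{eq:lyap}, each MALA step multiplies this excess over $\sqrt{2d}$ by at most $1-h/4$. Hence $\|U^{(n)}\|_2\le\chi_n+\ell_n+\sqrt{2d}$, and for large $d$,
\[
\ell_{n+1}\le\tfrac23\ell_n+\theta_0\chi_n+C,\qquad\chi_{n+1}\le(1-h/4)\chi_n+\ell_n+\ell_{n+1}.
\]
As $\theta_0=o(h)$, the quantity $\Psi_n=\chi_n+9\ell_n$ satisfies $\Psi_{n+1}\le(1-h/8)\Psi_n+C$. So $\Psi_n\le C(de^{-hn/8}+\sqrt d)$. Solving \eqref{eq:init} gives
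\[
\widetilde Y_0=2^{-N}Y^{(0)}+\theta_0\sum_{n<N}2^{n-N}U^{(n)}+W,\qquad W\sim\N(0,c\,\theta_0)\ \text{ with }c\le\tfrac43 .
\]
Since $N\ge d$, we conclude that
\begin{equation}\label{eq:afterinit}
\|X_0^0\|_2=O(\sqrt d),\qquad\|\widetilde Y_0-W\|_2=O(d^{-1/2}).
\end{equation}

\emph{Step 3: the first rounds.} Condition on $\widetilde Y_0$, put $u_0=\widetilde Y_0/\beta_0$, and change variables:
\[
x\mapsto\sqrt{\beta_0}\,(x-u_0),\qquad y_k=\frac{\widetilde Y_k-\widetilde Y_0-(\theta_k-\theta_0)u_0}{\sqrt{\beta_0}},\qquad\vartheta_k=\frac{\theta_k-\theta_0}{\beta_0}.
\]
The rest of the run becomes \eqref{eq:slips} for the target $\N(0,1)$, with times $\vartheta_k$, step sizes $h/(1+\vartheta_k)$, and $y_0=0$. Let $\kappa=e^{\Lambda/K}-1=O(\log d/K)$. Then $\vartheta_k=\frac{\theta_0}{\beta_0}((1+\kappa)^k-1)$, which is at most $C\kappa k/d$ for $k\le1/\kappa$.

Let $k_*=\lceil n_*/M\rceil\le1/\kappa$. Over the first $k_*$ rounds, compare with a reference run that always uses the kernel of Lemma~\ref{lem:gauss} and omits the averages $\bar X^k$. The expectations below include an average over $\widetilde Y_0$. By \eqref{eq:lyap} and \eqref{eq:afterinit}, the reference states have second moment $O(d)$. They are independent of the observations $y_k\sim\N(0,\vartheta_k)$.

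The kernels agree in round $0$, and the other rounds contain fewer than $n_*$ steps in total. By Lemma~\ref{lem:freeze}, each of these steps costs at most
\[
C\big(\sqrt{h\vartheta_{k_*}d}+\vartheta_{k_*}\sqrt d\big)\le C\sqrt{\log^3d/K}.
\]
Each of the $k_*\le n_*$ updates of $y$ costs at most $C\sqrt\kappa$. The total is $O\big((d\log^7d/K)^{1/2}\big)=o(1)$.

By Lemma~\ref{lem:gauss}, the reference state $X$ after $k_*$ rounds is within $o(1)$ of $\N(0,1)$. Adding $\vartheta_{k_*}X$ to $y_{k_*}$ costs $O(\sqrt{\vartheta_{k_*}d})=o(1)$. Thus, given $\widetilde Y_0$, the SLIPS pair is within $o(1)$ on average of the exact joint law at time $\vartheta_{k_*}$.

\emph{Step 4: the remaining rounds.} Apply Theorem~\ref{thm:main} with $\rho=1$ and the times $(\vartheta_k)_{k\ge k_*}$. Here $\omega_k\le2\kappa+2/k$, $h_k\le2h$ and $r_\pi\le2$. For $k\le1/\kappa$ use $\Gamma_k^2\le4d^2\vartheta_k\le Cd\kappa k$. For larger $k$ use $\Gamma_k^2\le C\min\{d^2,M^4d\}$. This gives
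\[
C_{\rm avg}^2\le C\log^2d\,\Big(d\kappa\log d+K\kappa^2\min\{d^2,M^4d\}\Big)=o(1).
\]
Now undo the change of variables. Given $\widetilde Y_0$, the output $\widetilde Y_K/\theta_K$ is within $o(1)$ on average of $\N(c'\widetilde Y_0,c'')$, where
\[
c'=\frac{\beta_K}{\beta_0\theta_K}=1+O(1/d),\qquad c''=\frac{(\theta_K-\theta_0)^2/\beta_0+\theta_K-\theta_0}{\theta_K^2}=1+O(1/d).
\]
By \eqref{eq:afterinit}, replacing $\widetilde Y_0$ by $W$ costs $O(d^{-1/2})$. The resulting unconditional law is $\N(0,1+O(1/d))$, which is within $O(d^{-1/2})$ of $\N(0,1)$.
\end{proof}

\end{document}
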